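# The Price of Bias Reduction in Robust Regression with Spatial Gaussian Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local linear M-estimators are meant both to reduce bias and to resist outliers. We ask whether both aims can be met when the regressor is a curve. The regressor has a known Gaussian law with eigenvalues of order $j^{-\alpha}$, the data form a polynomially mixing field observed at $\hat{\mathbf n}$ sites, the regression function has smoothness $s\ge1$, and a fraction $\varepsilon\le1/4$ of the responses is contaminated. At almost every curve, the minimax absolute error is of order
$$h^s+\varepsilon+h^{1/\alpha}\varepsilon^{1-1/\alpha},\qquad h=(\log\hat{\mathbf n})^{-(\alpha-1)/2}.$$
At such a curve, an estimator with bounded sensitivity to contamination therefore cannot improve on the first-order rate $h$. Each further order of accuracy multiplies the necessary sensitivity by $\sqrt{\log\hat{\mathbf n}}$. When $s\ge2$, $\varepsilon\to0$ and the contamination terms dominate $h^2$, we also find the exact constant, including the cost of spatial dependence. A local linear $L^1$ fit on two windows comes arbitrarily close to it.

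**Keywords:** Spatial data, Functional data, Robust regression, Local linear method, Gross-error sensitivity, Minimax risk.

**AMS Mathematics Subject Classification 2020:** 62G08, 62G35, 62R10, 62M40.

## 1. Introduction

Two classical improvements of kernel regression are to fit a line instead of a constant and to replace the square loss by a robust one. They were combined in **(Fan, Hu and Truong, 1994)**. For functional regressors, **(Barrientos-Marin, Ferraty and Vieu, 2010)** introduced a local linear fit on one scalar locating function, and **(Belarbi, Chemikh and Laksaci, 2018)** made it robust. The spatial version is studied in **(Abeidallah, Belguerna and Laala, 2022)**, where a rate of almost complete convergence is given. There the target is the M-functional of the observed conditional law, so the displacement caused by outliers is not measured. This leaves a natural question: *can bias reduction and resistance to outliers be had together?*

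In finite dimension they can. For a grid design under the contamination model of **(Huber, 1964)**, the optimal integrated error is the clean rate plus $\varepsilon$ **(Du et al., 2018)**.

For functional regressors, the minimax results closest to ours concern clean data. Logarithmic lower bounds appear in **(Mas, 2012)**, **(Chagny and Roche, 2014)** and **(Meister, 2016)**. Second-order bias at very smooth points is obtained in **(Berlinet, Elamine and Mas, 2011)**. Local polynomials of any degree are analysed in **(Jirak et al., 2025)**, with polynomial rates for supersmooth functions.

The closest robust result is **(Diakonikolas et al., 2026)**. In finite-dimensional Gaussian linear regression with contaminated responses, these authors use extreme covariates to estimate the slope with contamination error of order $\varepsilon/\sqrt{\log n}$, when the dimension and $\varepsilon$ are fixed. We use that observation.

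We show that, for Gaussian curves with polynomially decaying eigenvalues, the answer to the question is negative. The pointwise minimax risk contains a third term, a power of $\varepsilon/\sqrt{\log\hat{\mathbf n}}$ with exponent less than one. The reason is that a typical curve lies outside the region from which the sample can form local averages. Removing the bias requires extrapolation, and extrapolation amplifies the outliers. To our knowledge, this interaction has not been described before.

The law of the regressor and the smoothness parameters are taken as known, and only responses are contaminated. We measure the expected absolute error at one point and do not study almost complete convergence or computational cost.

Section 2 presents the model and two estimators. Section 3 contains the hypotheses, Section 4 the results and Section 5 the proofs.

## 2. Presentation of the spatial model and of the estimators

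Let $\mathcal F$ be a separable Hilbert space. Let $P$ be a centred Gaussian law on $\mathcal F$ whose covariance $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and eigenbasis $(e_j)$.

A strictly stationary field $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, is observed on $I_{\mathbf n}=\prod_{k\le N}\{1,\dots,n_k\}$. We write $\mathbf n\to\infty$ when $\min_k n_k\to\infty$ and the ratios $n_j/n_k$ stay bounded. Put
$$\hat{\mathbf n}=n_1\cdots n_N,\qquad \ell=\log\hat{\mathbf n}.$$

Each $X_{\mathbf i}$ has law $P$. Given $X_{\mathbf i}=z$, the response has law
$$(1-\varepsilon)F_0(\,\cdot-\theta(z))+\varepsilon H_z,\qquad 0\le\varepsilon\le1/4,\tag{1}$$
where $F_0$ is the noise distribution and $H$ is an arbitrary Markov kernel. The aim is to estimate $\theta(x)$ at a fixed $x\in\mathcal F$. The maximal bias of the median in this model is
$$\eta_\varepsilon=F_0^{-1}\Big(\frac1{2(1-\varepsilon)}\Big).$$

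The Cameron–Martin norm is given by $|m|_\Gamma^2=\sum_j\langle m,e_j\rangle^2/\lambda_j$. Let $m(R)$ be the point of the compact convex set $\{|m|_\Gamma\le R\}$ nearest to $x$, and put $d(R)=\|x-m(R)\|$. Define
$$\Omega(\eta,R)=\inf_{A\ge1}\{L\,d(AR)+A\eta\}.\tag{2}$$
The constants $L,s,r,\kappa$ and the bandwidth $h$ used in this section are specified in Section 3.

For $\sigma>0$ and $k=\lceil\sigma\rceil-1$, let $[f]_\sigma$ be the largest of the numbers $\sup_z\|D^jf(z)\|$, $1\le j\le k$, and of the $(\sigma-k)$-Hölder constant of $D^kf$. Put $\|f\|_\sigma=\max(\|f\|_\infty,[f]_\sigma)$.

Our smoothing windows are Gaussian laws $Q$ equivalent to $P$. We write $Qf=\int f\,dQ$ and use the kernels
$$K_{Q,u}=\min\{dQ/dP,\ \hat{\mathbf n}^{u}\}.$$
Let $\Sigma_J$ be the covariance with eigenbasis $(e_j)$ and eigenvalues $\min(\lambda_j,\lambda_J)$.

**A local linear estimator on two windows.** Suppose $\varepsilon>0$, fix $\zeta\in(0,1/4)$ and put $R_{\mathbf n}=\sqrt{2\kappa\ell}$. Let $A_*$ attain the infimum defining $\Omega(\eta_\varepsilon,R_{\mathbf n})$, and set
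$$A=\frac{A_*}{1-3\zeta},\qquad m^\circ=m(\zeta R_{\mathbf n}),\qquad m^\star=m(A_*R_{\mathbf n}),\qquad v=\frac{m^\star-m^\circ}{A}.$$
Take $J=\lceil c_\zeta\ell\rceil$, with $c_\zeta>0$ small. Let $Q_\pm=N(m^\circ\pm v,\Sigma_J)$, $K_\pm=K_{Q_\pm,(1-\zeta/2)\kappa}$ and $\beta_\pm=\pm1-A$. Let $(\tilde a,\tilde b)$ solve
$$\min_{(a,b)\in\mathbb R^2}\ \sum_{\pm}\sum_{\mathbf i\in I_{\mathbf n}}|Y_{\mathbf i}-a-b\beta_\pm|\,K_\pm(X_{\mathbf i}).\tag{3}$$
The estimator $\tilde\theta_\zeta$ is the projection of $\tilde a$ on $[-L,L]$.

**An estimator for any smoothness.** With $c_1>0$ small, put
$$R_0=\lfloor c_1\sqrt\ell\rfloor,\quad R_b=2^bR_0,\quad J_b=R_b^2,\quad m_b=m(R_b),\quad B=\lceil\tfrac s2\log_2\ell\rceil .$$
Let $\Pi_1$ be the projection on the coordinates $j\le J_1$. For $b\ge2$, let $\Pi_b$ be the projection on the coordinates $J_{b-1}<j\le J_b$. At each level $1\le b\le B$ define two *steps*:

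- the *shift*, which is the point mass at $2^{-b}(m_{b-1}-m_b)$;
- the *blur*, which is the law $N(0,2^{-b}\Sigma_{J_0}\Pi_b)$.

Let $\mathcal Q_k$ be the set of laws obtained by convolving $Q_0=N(m_0,\Sigma_{J_0})$ with at most $k$ steps, repetitions being allowed.

Take $\psi=\tanh$ and a regular grid $\mathcal A\subset[-L,L]$ with mesh of order $h^s$. For $a\in\mathcal A$ and $Q\in\mathcal Q_r$, compute
$$\widehat\Psi_Q(a)=\frac1{\hat{\mathbf n}}\sum_{\mathbf i\in I_{\mathbf n}}K_{Q,\kappa/2}(X_{\mathbf i})\,\psi(Y_{\mathbf i}-a).$$
Let $\hat f_a$ minimize $\max_{Q\in\mathcal Q_r}|\widehat\Psi_Q(a)-Qf|$, up to $1/\hat{\mathbf n}$, over $\|f\|_s\le M_0$. Here $M_0$ is a large constant depending on $s$ and $L$. The vectors $(Qf)_{Q\in\mathcal Q_r}$ form a bounded finite-dimensional set, so $\hat f_a$ can be chosen measurably from a fixed finite list. Finally, put
$$\hat\theta=\arg\min_{a\in\mathcal A}|\hat f_a(x)|.\tag{4}$$
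This estimator uses neither $\varepsilon$ nor $F_0$.

## 3. Hypotheses

The letters $c$ and $C$ denote positive constants that do not depend on $\mathbf n$, $\varepsilon$, $\theta$ or the particular field.

**(H1)** $cj^{-\alpha}\le\lambda_j\le Cj^{-\alpha}$ for some $\alpha>1$.

**(H2)** For some $q\in(0,2\alpha-2]$, we have $d(R)\le CR^{-q}$ for all $R\ge1$. If $q<2\alpha-2$, we also have $d(R)\ge cR^{-q}$ for all $R\ge1$.

**(H3)** $F_0$ has a density $f_0$ that is even, positive, Lipschitz, and nonincreasing on $[0,\infty)$.

**(H4)** For given $s\ge1$ and $L>0$, the function $\theta$ belongs to $\Theta=\{\theta:|\theta(x)|\le L,\ [\theta]_s\le L\}$.

**(H5)** For given $C_0>0$ and $\nu>N$, all disjoint finite sets $E,E'\subset\mathbb Z^N$ and all events $U\in\sigma(Z_{\mathbf i},\mathbf i\in E)$, $U'\in\sigma(Z_{\mathbf i},\mathbf i\in E')$ satisfy
$$|\mathbb P(U\cap U')-\mathbb P(U)\mathbb P(U')|\le C_0\min(|E|,|E'|)\operatorname{dist}(E,E')^{-\nu}.$$

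We set
$$r=\lceil s\rceil-1,\qquad\kappa=\frac\nu{\nu+N},\qquad\gamma=\frac q{q+1},\qquad h=\ell^{-\min(q,\alpha-1)/2}.$$
For an estimator $T$, let $\mathcal R_{\mathbf n}(T,\varepsilon)$ be the supremum of $\mathbb E|T-\theta(x)|$ over all $\theta$ and all fields satisfying (1), (H4) and (H5). The minimax risk is $\mathcal R^*_{\mathbf n}(\varepsilon)=\inf_T\mathcal R_{\mathbf n}(T,\varepsilon)$.

**Comments on the hypotheses**

Condition (H2) measures the regularity of $x$. The function $d$ is familiar from the study of shifted small balls **(Kuelbs, Li and Linde, 1994)**. By Lemma 5 below, $P$-almost every $x$ satisfies (H2) with $q=\alpha-1$. Every $x$ of finite Cameron–Martin norm satisfies it with $q=2\alpha-2$.

Condition (H3) allows Gaussian, Laplace and Cauchy noise. It implies that $\eta_\varepsilon\asymp\varepsilon$ on $[0,1/4]$, and that $\eta_\varepsilon\sim\varepsilon/(2f_0(0))$ as $\varepsilon\to0$.

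Condition (H5) is the polynomial form of the mixing condition used in **(Tran, 1990)** and **(Abeidallah, Belguerna and Laala, 2022)**. No condition on joint small ball probabilities is imposed.

## 4. Main results

**Theorem 1.** *Under (H1)–(H5), for all large $\mathbf n$ and every $\varepsilon\in[0,1/4]$,*
$$c\,\omega\le\mathcal R^*_{\mathbf n}(\varepsilon)\le\mathcal R_{\mathbf n}(\hat\theta,\varepsilon)\le C\,\omega,\qquad\text{where}\quad\omega=h^s+\varepsilon+\Big(\frac\varepsilon{\sqrt\ell}\Big)^{\gamma}.$$
*The lower bound holds even for independent observations.*

At almost every $x$, the third term equals $h^{1/\alpha}\varepsilon^{1-1/\alpha}$. For $s>1$ and $\varepsilon=h^s$, it dominates the other two. At the centre $x=0$, its exponent is $\gamma=(2\alpha-2)/(2\alpha-1)$, and it dominates at $\varepsilon=h^s$ as soon as $s>2$.

We now answer the question of the introduction. Say that $T$ has *accuracy $\varrho$ and sensitivity $S\ge1$* if
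$$\mathcal R_{\mathbf n}(T,\varepsilon)\le\varrho+S\varepsilon\qquad\text{for all }\varepsilon\in[0,1/4].$$
The slope $S$ is a uniform analogue of the gross-error sensitivity of **(Hampel, 1974)**.

**Corollary 1.** *Under (H1)–(H5), for large $\mathbf n$, every estimator with accuracy $\varrho$ and sensitivity $S$ satisfies*
$$\varrho\ge c\{h^s+(S\sqrt\ell)^{-q}\}.$$
*Conversely, for all $S\ge1$ and $\varepsilon\in[0,1/4]$,*
$$\mathcal R_{\mathbf n}(\hat\theta,\varepsilon)\le C\{h^s+(S\sqrt\ell)^{-q}+S\varepsilon\}.$$
*The constants do not depend on $S$.*

Thus at almost every $x$, bounded sensitivity forces $\varrho\ge ch$, however large $s$ is. This is the rate for functions that are merely Lipschitz. For $1\le k\le s$, accuracy of order $h^k$ requires sensitivity of order $\ell^{(k-1)/2}$, and this suffices. At Cameron–Martin points, bounded sensitivity permits accuracy $h^{\min(s,2)}$ and no better.

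**Theorem 2.** *Assume (H1)–(H5) with $s\ge2$. Let $\varepsilon=\varepsilon_{\mathbf n}\to0$, put $\Omega_{\mathbf n}=\Omega(\eta_\varepsilon,\sqrt{2\kappa\ell})$, and suppose that $h^2=o(\Omega_{\mathbf n})$. Then*
$$\mathcal R^*_{\mathbf n}(\varepsilon)\sim\Omega_{\mathbf n}.$$
*Moreover, for every $\zeta\in(0,1/4)$,*
$$\limsup_{\mathbf n\to\infty}\frac{\mathcal R_{\mathbf n}(\tilde\theta_\zeta,\varepsilon)}{\Omega_{\mathbf n}}\le\frac1{1-3\zeta}.$$

Spatial dependence therefore acts by replacing $\hat{\mathbf n}$ with $\hat{\mathbf n}^{\nu/(\nu+N)}$. If only independent observations are allowed, the same proof gives the result with $\kappa=1$.

**Corollary 2.** *Let $P$ be the law of standard Brownian motion in $L^2[0,1]$, and assume (H3)–(H5) with $s\ge2$. For almost every path $x$, if $\ell^{-3/2}\ll\varepsilon\ll\ell^{-1/2}$, then*
$$\mathcal R^*_{\mathbf n}(\varepsilon)\sim\Big(\frac{L\,\varepsilon}{2f_0(0)}\Big)^{1/2}\Big(\frac{\nu+N}{2\nu\log\hat{\mathbf n}}\Big)^{1/4}.$$

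In this range the risk grows like $\sqrt\varepsilon$. Also $A\to\infty$, so $\beta_+/\beta_-\to1$. The optimal fit (3) thus has a singular limiting design matrix, whereas the usual theory of functional local linear M-estimators assumes this matrix to be positive definite.

## 5. Proofs

We first state five lemmas, then deduce the main results, and finally prove the lemmas.

The first lemma says which windows the sample can reach. It is a form, for mixing fields, of the principle that importance sampling needs a sample size exponential in the divergence **(Chatterjee and Diaconis, 2018)**.

**Lemma 1.** *Fix an integer $k\ge0$ and numbers $0<t\le1/(2k+2)$ and $0<u'<u<\kappa$. Let $Q=N(m,\Sigma)$, with $\Sigma e_j=(1+w_j)\min(\lambda_j,\lambda_J)e_j$, where $0\le w_j\le k$ and only finitely many $w_j$ are nonzero. There is a constant $C_1$, depending only on $k$ and (H1), such that the condition*
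$$\frac{1+t}{2(1-tk)}|m|_\Gamma^2+C_1\Big(J+\sum_jw_j^2\Big)\le u'\ell\tag{5}$$
*implies, for every measurable $\phi:\mathbb R\to[-1,1]$,*
$$\mathbb E\Big|\frac1{\hat{\mathbf n}}\sum_{\mathbf i\in I_{\mathbf n}}K_{Q,u}(X_{\mathbf i})\phi(Y_{\mathbf i})-\int\mathbb E[\phi(Y)\mid X=z]\,Q(dz)\Big|\le C\hat{\mathbf n}^{-c}.$$

The second lemma is the main step. It bounds a modulus of continuity in the sense of **(Donoho, 1994)**. Adding noise in order to extrapolate back to none is the idea of the SIMEX method **(Cook and Stefanski, 1994)**. Here it is applied at all levels at once.

**Lemma 2.** *If $\|f\|_s\le M$ and $|Qf|\le\eta$ for all $Q\in\mathcal Q_r$, then*
$$|f(x)|\le C\{Mh^s+\eta+M^{1-\gamma}(\eta/\sqrt\ell)^\gamma\}.$$

The third lemma joins the two-point argument for gross errors (**Huber, 1964**; **Chen, Gao and Ren, 2016**) with a spatial clustering of rare regressors.

**Lemma 3.** *Fix $u>\kappa$. If $\theta\in\Theta$ and $P(|\theta|>\eta_\varepsilon)\le2\hat{\mathbf n}^{-u}$, then*
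$$\mathcal R^*_{\mathbf n}(\varepsilon)\ge(1-o(1))|\theta(x)|,$$
*uniformly in $\theta$ and $\varepsilon$. If $u>1$, this also holds for independent observations.*

**Lemma 4.** *For $\eta\ge0$ and $R\ge1$, there is an affine function $\theta=a+\langle g,\cdot\rangle$ such that*
$$\|g\|\le L,\qquad\theta(x)=\Omega(\eta,R),\qquad P(|\theta|>\eta)\le2e^{-R^2/2}.$$
*Moreover, $\eta\le\Omega(\eta,R)\le C\{\eta+(\eta/R)^\gamma\}$. If $q<2\alpha-2$, then also $\Omega(\eta,R)\ge c(\eta/R)^\gamma$.*

**Lemma 5.** *Under (H1), $d(R)\asymp R^{1-\alpha}$ on $[1,\infty)$ for $P$-almost every $x$. For Brownian motion, $d(R)\sim1/(4R)$ as $R\to\infty$ for almost every $x$.*

### Proof of Theorem 1

*Upper bound.* Put $\bar\psi(t)=\int\psi(t+y)F_0(dy)$. This function is odd, its derivatives are bounded by those of $\psi$, and $\bar\psi'>0$. Hence
$$c|t|\le|\bar\psi(t)|\le|t|\qquad\text{for }|t|\le2L.$$
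By the chain rule, $f_a=\bar\psi(\theta-a)$ satisfies $\|f_a\|_s\le M_0$ for a constant $M_0=M_0(s,L)$. By (1),
$$|\mathbb E[\psi(Y-a)\mid X=z]-f_a(z)|\le2\varepsilon.$$

Every $Q\in\mathcal Q_r$ has the form required in Lemma 1, with $k=r$ and $J=R_0^2$. A shift has Cameron–Martin norm at most $3R_0/2$. A blur of level $b$ adds $2^{-b}$ to at most $4^bR_0^2$ of the $w_j$. Therefore
$$|m|_\Gamma\le(1+3r/2)R_0,\qquad\sum_jw_j^2\le r^2R_0^2.$$
For $c_1$ small, (5) holds with $t=1/(2r+2)$ and $u'=\kappa/4$. The set $\mathcal A\times\mathcal Q_r$ has at most $\ell^{C}$ elements, so
$$\Delta=\max_{a,Q}|\widehat\Psi_Q(a)-Qf_a|\qquad\text{satisfies}\qquad\mathbb E\Delta\le2\varepsilon+C\hat{\mathbf n}^{-c}.$$

By the definition of $\hat f_a$, we have $|Q(\hat f_a-f_a)|\le2\Delta+1/\hat{\mathbf n}$ for all $Q\in\mathcal Q_r$. Lemma 2 and Jensen's inequality show that
$$\Delta'=\max_a|\hat f_a(x)-f_a(x)|\qquad\text{satisfies}\qquad\mathbb E\Delta'\le C\omega.$$
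If $a_0$ is the grid point nearest to $\theta(x)$, then
$$c|\hat\theta-\theta(x)|\le|f_{\hat\theta}(x)|\le|\hat f_{a_0}(x)|+\Delta'\le Ch^s+2\Delta'.$$
Taking expectations proves the upper bound.

*Lower bound.* We apply Lemma 3 with $u=2$ to three functions. Write $\eta=\eta_\varepsilon$.

(a) *A bump.* We first find $h_0\ge ch$ such that $P(\|X-x\|\le h_0)\le\hat{\mathbf n}^{-2}$.

Suppose $q\ge\alpha-1$. Take $J=\lceil\ell\rceil$ and $h_0^2=e^{-5}J\lambda_J$. The density of the first $J$ coordinates is at most $(2\pi\lambda_J)^{-J/2}$, and the unit ball of $\mathbb R^J$ has volume at most $(2\pi e/J)^{J/2}$. The probability is therefore at most $e^{-2J}$.

Suppose $q<\alpha-1$. Take $R=2\sqrt\ell$, $h_0=d(R)$ and $g=x-m(R)$. If $\|z-x\|\le h_0$, then
$$\langle g,z\rangle\ge\langle g,m(R)\rangle=R\|\Gamma^{1/2}g\|,$$
by the characterization of the nearest point. This half-space has probability at most $e^{-R^2/2}=\hat{\mathbf n}^{-2}$.

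Now let $\chi_0$ be smooth, equal to $1$ at $0$ and equal to $0$ on $[1,\infty)$. For $c$ small, the function $z\mapsto ch_0^s\chi_0(\|z-x\|^2/h_0^2)$ belongs to $\Theta$. Lemma 3 gives $\mathcal R^*_{\mathbf n}\ge ch^s$.

(b) *An affine function.* Take the function of Lemma 4 with $R=2\sqrt\ell$, multiplied by a small constant so that it belongs to $\Theta$. This gives $\mathcal R^*_{\mathbf n}\ge c\varepsilon$. If $q<2\alpha-2$, it also gives $\mathcal R^*_{\mathbf n}\ge c(\varepsilon/\sqrt\ell)^\gamma$.

(c) *A quadratic function.* It remains to treat $q=2\alpha-2$. If $\eta>\ell^{1-\alpha}$, then $(\eta/\sqrt\ell)^\gamma\le\eta$ and (b) suffices. So assume $0<\eta\le\ell^{1-\alpha}$, and put
$$J=\big\lceil(\sqrt\ell/\eta)^{2/(2\alpha-1)}\big\rceil\ge\ell,\qquad t_J=\sum_{j>J}\lambda_j\asymp J^{1-\alpha}\asymp(\eta/\sqrt\ell)^\gamma.$$
Let $\Pi$ be the projection on the coordinates $j>J$. Let $\chi$ be smooth and compactly supported, with $|\chi(y)|\le|y|$ everywhere and $\chi(y)=y$ on $[-1,1]$. For $c$ small and independent of $J$, the function
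$$\theta(z)=c\,\chi(\|\Pi z\|^2-t_J)$$
belongs to $\Theta$.

We use Lemma 1 of **(Laurent and Massart, 2000)**: for independent standard normal $\xi_j$ and $a_j\ge0$,
$$\Big|\sum a_j(\xi_j^2-1)\Big|\le2\Big(y\sum a_j^2\Big)^{1/2}+2y\max_j a_j$$
with probability at least $1-2e^{-y}$. With $y=2\ell$, this gives
$$\big|\|\Pi X\|^2-t_J\big|\le C\sqrt\ell\,J^{1/2-\alpha}\le C\eta$$
outside an event of probability at most $2\hat{\mathbf n}^{-2}$. After decreasing $c$, Lemma 3 applies.

Finally, $\|\Pi x\|\le d(R)+\sqrt{\lambda_J}R$ for every $R$. The choice $R=J^{\alpha/(4\alpha-2)}$ yields
$$\|\Pi x\|^2\le CJ^{-2\alpha(\alpha-1)/(2\alpha-1)}=o(t_J).$$
Hence $|\theta(x)|\ge ct_J$, which is the required bound. ∎

### Proof of Corollary 1

Theorem 1 with $\varepsilon=0$ gives $\varrho\ge ch^s$. If $\varrho>S/4$, the remaining bound is trivial. Otherwise take $\varepsilon=\varrho/S$. Then $2\varrho\ge c\{\varrho/(S\sqrt\ell)\}^\gamma$, and so $\varrho\ge c(S\sqrt\ell)^{-q}$, because $\gamma/(1-\gamma)=q$.

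The converse follows from Theorem 1 and
$$(\varepsilon/\sqrt\ell)^\gamma=(S\varepsilon)^\gamma\{(S\sqrt\ell)^{-q}\}^{1-\gamma}\le S\varepsilon+(S\sqrt\ell)^{-q}.\qquad∎$$

### Proof of Theorem 2

Write $\eta=\eta_\varepsilon$. Constants may depend on $\zeta$.

*Lower bound.* Apply Lemma 4 with $R=(1+\zeta)R_{\mathbf n}$. Since $\Omega(\eta,R)\to0$, the affine function belongs to $\Theta$ for large $\mathbf n$. Lemma 3 applies with $u=(1+\zeta)^2\kappa$. Replacing $A$ by $(1+\zeta)A$ in (2) shows that $\Omega(\eta,R)\ge\Omega_{\mathbf n}/(1+\zeta)$. Letting $\zeta\to0$ gives $\liminf\mathcal R^*_{\mathbf n}/\Omega_{\mathbf n}\ge1$.

*Upper bound.* We first note that
$$\ell^{-\alpha}=o(\eta).\tag{6}$$
Indeed, if $\eta\le C\ell^{-\alpha}$ along a subsequence, Lemma 4 gives $\Omega_{\mathbf n}\le C\ell^{-\alpha\gamma}$. Since $\alpha\gamma\ge\min(q,\alpha-1)$, this contradicts $h^2=o(\Omega_{\mathbf n})$.

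The numbers $\mu_\pm=\tilde a+\tilde b\beta_\pm$ are medians of the responses with weights $K_\pm(X_{\mathbf i})$, and
$$\tilde a=\frac{1+A}2\,\mu_++\frac{1-A}2\,\mu_-.\tag{7}$$
We have $|m^\circ\pm v|_\Gamma\le(1-\zeta)R_{\mathbf n}$ and $(1+\zeta)(1-\zeta)^2\le1-\zeta$. For $c_\zeta$ small, (5) therefore holds for $Q_\pm$ with $k=0$, $t=\zeta$ and $u'=(1-3\zeta/4)\kappa$.

Let $Q$ be either window. The Gaussian Poincaré inequality **(Bogachev, 1998)** gives
$$\operatorname{Var}_Q\theta\le\|\Sigma_J\|\sup_z\|D\theta(z)\|^2\le C\ell^{-\alpha}.$$
Put $y=\eta+C'\ell^{-\alpha}$. Expand $F_0$ around $y$, using that $f_0$ is Lipschitz. The linear term integrates to zero, so
$$\int\mathbb P(Y\le Q\theta+y\mid X=z)\,Q(dz)\ge(1-\varepsilon)F_0(y)-C\operatorname{Var}_Q\theta\ge\tfrac12+\ell^{-\alpha}$$
when $C'$ is large. The same bound holds for the event $\{Y\ge Q\theta-y\}$.

Apply Lemma 1 to the indicators of these two events, each minus $1/2$, and use Markov's inequality. With probability at least $1-C\hat{\mathbf n}^{-c}$, each event carries more than half of the total weight, for both windows. In that case
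$$|\mu_\pm-Q_\pm\theta|\le\eta+C'\ell^{-\alpha}.\tag{8}$$

Put $\bar\theta(z)=\mathbb E\,\theta(z+V)$ with $V\sim N(0,\Sigma_J)$, so that $Q_\pm\theta=\bar\theta(m^\circ\pm v)$. The gradient of $\bar\theta$ is $L$-Lipschitz. Taylor expansion at $m^\circ$, together with $m^\star=m^\circ+Av$, gives
$$\Big|\frac{1+A}2Q_+\theta+\frac{1-A}2Q_-\theta-\bar\theta(m^\star)\Big|\le\frac L2(A+A^2)\|v\|^2\le4L\,d(\zeta R_{\mathbf n})^2\le Ch^2.$$
Furthermore,
$$|\bar\theta(m^\star)-\theta(m^\star)|\le\tfrac L2\,\mathbb E\|V\|^2\le Ch^2,\qquad|\theta(m^\star)-\theta(x)|\le L\,d(A_*R_{\mathbf n}).$$
The absolute values of the coefficients in (7) sum to $A$. By (6), on the event (8) we get
$$|\tilde a-\theta(x)|\le L\,d(A_*R_{\mathbf n})+(1+o(1))A\eta+Ch^2\le\frac{1+o(1)}{1-3\zeta}\,\Omega_{\mathbf n}.$$
Projection on $[-L,L]$ does not increase the error. The complementary event contributes at most $C\hat{\mathbf n}^{-c}=o(h^2)$ to the risk. This proves the bound for $\tilde\theta_\zeta$, and letting $\zeta\to0$ completes the proof. ∎

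### Proof of Corollary 2

Here $\alpha=2$, $q=1$ and $h^2=1/\ell$. The expression $L/(4AR_{\mathbf n})+A\eta_\varepsilon$ is minimized at $A=\{L/(4R_{\mathbf n}\eta_\varepsilon)\}^{1/2}$, which tends to infinity. Lemma 5 therefore gives
$$\Omega_{\mathbf n}\sim(L\eta_\varepsilon/R_{\mathbf n})^{1/2}.$$
This dominates $h^2$ because $\varepsilon\gg\ell^{-3/2}$, so Theorem 2 applies. ∎

### Proof of Lemma 1

Put $z_j=\langle m,e_j\rangle/\sqrt{\lambda_j}$ and $y_j=(1+w_j)\min(1,\lambda_J/\lambda_j)$. Gaussian integration in each coordinate gives
$$\log\int\Big(\frac{dQ}{dP}\Big)^tdQ=\frac12\sum_j\Big\{\frac{t(1+t)z_j^2}{1-t(y_j-1)}-t\log y_j-\log\big(1-t(y_j-1)\big)\Big\}.$$
Here $1-t(y_j-1)\ge1-tk\ge1/2$.

For $j\le J$, the last two terms in the braces total at most $t\log(\lambda_j/\lambda_J)+2tk$. By (H1), these bounds sum to at most $CtJ$. For $j>J$, we have $y_j=1+w_j$, and the last two terms total at most $2tw_j^2$.

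By (5), the whole expression is therefore at most $tu'\ell$. Markov's inequality bounds the bias due to truncation by
$$Q(dQ/dP>\hat{\mathbf n}^u)\le\hat{\mathbf n}^{-t(u-u')}.$$

Next put $W_{\mathbf i}=K_{Q,u}(X_{\mathbf i})\phi(Y_{\mathbf i})$ and $D=\hat{\mathbf n}^u$. Then $|W_{\mathbf i}|\le D$ and $\mathbb E|W_{\mathbf i}|\le1$. The covariance of two bounded variables is at most four times the product of their bounds and their mixing coefficient **(Ibragimov and Linnik, 1971)**. Thus
$$|\operatorname{Cov}(W_{\mathbf 0},W_{\mathbf i})|\le\min\{2D,\ 4C_0D^2\|\mathbf i\|^{-\nu}\}.$$
Splitting the sum over $\mathbf i$ at $\|\mathbf i\|=D^{1/\nu}$ bounds it by $CD^{1+N/\nu}=CD^{1/\kappa}$. The variance of the average is at most $C\hat{\mathbf n}^{u/\kappa-1}$, and $u<\kappa$. ∎

### Proof of Lemma 2

*Step 1: factorization of $Q_0$.* Make a list in which each step of level $b$ occurs $2^b$ times. Let $V_j$ have the law of the $j$th entry, and put $T_jf(z)=\mathbb Ef(z+V_j)$. These operators commute and do not increase the supremum norm.

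Define $T_*$ in the same way from
$$V_*\sim N\Big(m_B-x,\ \Sigma_{J_0}-\sum_{b\le B}\Sigma_{J_0}\Pi_b\Big).$$
For a subset $I$ of the list, put
$$\Lambda_If=\Big(T_*\prod_{j\in I}T_j\Big)f(x).$$
When $I$ is the whole list, $\Lambda_If=Q_0f$, since the means and the covariances add up. By the choice of $B$,
$$\mathbb E\|V_*\|\le CR_B^{-\min(q,\alpha-1)}\le Ch^s.$$
As $s\ge1$, the function $f$ is $M$-Lipschitz, so $|f(x)-\Lambda_\emptyset f|\le CMh^s$. It remains to bound $\Lambda_\emptyset f$.

*Step 2: sizes of the steps.* Give a shift the order $o_j=1$ and the size $\delta_j=\|V_j\|$. Give a blur the order $o_j=2$ and the size $\delta_j=\mathbb E\|V_j\|^2$. Taylor's formula with integral remainder, and the fact that blurs are centred, give
$$\|T_jf-f\|_{\sigma-o_j}\le\delta_j\|f\|_\sigma\qquad\text{for }\sigma>o_j.\tag{9}$$
At level $b$, a shift has size at most $C2^{-b}R_b^{-q}$. A blur has size at most
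$$2^{-b}J_b\lambda_{J_{b-1}}\le C2^{-b}R_b^{-(2\alpha-2)}\le C2^{-b}R_b^{-q}.$$
Summing over the list gives three estimates. First,
$$\sum_{\text{shifts}}\delta_j\le Ch,\qquad\sum_{\text{blurs}}\delta_j\le Ch^2.\tag{10}$$
Second, by summing two geometric series,
$$\sum_j\min(M\delta_j,\eta)\le C\sum_b\min\Big(MR_b^{-q},\frac{\eta R_b}{R_0}\Big)\le CM^{1-\gamma}(\eta/\sqrt\ell)^\gamma.\tag{11}$$
Third, since $q(1-\gamma)=\gamma$ and $B=O(\log\ell)$,
$$\sum_j\delta_j^{1-\gamma}\le C\sum_b2^b\big(2^{-b}R_b^{-q}\big)^{1-\gamma}=CBR_0^{-\gamma}\le C.\tag{12}$$

*Step 3: induction on the smoothness.* Let $\sigma>0$ be one of $s,s-1,s-2,\dots$, and put $k=\lceil\sigma\rceil-1$. We claim that, for all $M$ and $\eta$, if $\|f\|_\sigma\le M$ and $|Qf|\le\eta$ for all $Q\in\mathcal Q_k$, then for every $I$
$$|\Lambda_If|\le C_\sigma\{Mh^\sigma+\eta+M^{1-\gamma}(\eta/\sqrt\ell)^\gamma\}.\tag{13}$$

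Suppose $\sigma\le1$. Take the $V_j$ independent, and let $V=\sum_{j\notin I}V_j$. By (10),
$$|Q_0f-\Lambda_If|\le M\,\mathbb E\|V\|^\sigma\le CMh^\sigma,$$
which proves (13).

Suppose $\sigma>1$. Add the missing entries to $I$ one at a time, shifts first. Telescoping gives
$$Q_0f-\Lambda_If=\sum_{j\notin I}\Lambda_{I_j}f_j,\qquad f_j=T_jf-f,\tag{14}$$
where $I_j$ is the set reached just before $j$ is added.

If $\sigma\le2$, keep the blur terms of (14) together. Their sum is the effect of a single convolution with a centred Gaussian vector $V$ satisfying $\mathbb E\|V\|^2\le Ch^2$. It is therefore bounded by $M\,\mathbb E\|V\|^\sigma\le CMh^\sigma$.

Every remaining term has $\sigma>o_j$. By (9), $\|f_j\|_{\sigma-o_j}\le M\delta_j$. Also $|Qf_j|\le2\eta$ for $Q\in\mathcal Q_{k-1}$, because the convolution of such a $Q$ with one step lies in $\mathcal Q_k$. We may thus apply the induction hypothesis to $f_j$. Combining it with the trivial bound $|\Lambda_{I_j}f_j|\le M\delta_j$ gives
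$$|\Lambda_{I_j}f_j|\le C\big\{M\delta_jh^{\sigma-o_j}+\min(M\delta_j,\eta)+(M\delta_j)^{1-\gamma}(\eta/\sqrt\ell)^\gamma\big\}.$$
Sum these three terms over $j$ using (10), (11) and (12) respectively. Since $|Q_0f|\le\eta$, this proves (13).

Taking $\sigma=s$ and $I=\emptyset$ completes the proof. ∎

### Proof of Lemma 3

Let $D=\{|\theta|>\eta_\varepsilon\}$, and write $\pi=P(D)\le\bar\pi=2\hat{\mathbf n}^{-u}$.

For $z\notin D$, condition (H3) shows that the function
$$(1-\varepsilon)\max\{f_0(\cdot-\theta(z)),\ f_0(\cdot+\theta(z))\}$$
has integral $2(1-\varepsilon)F_0(|\theta(z)|)\le1$. Complete it to a probability density by adding a multiple of $f_0$. The resulting law has the form (1) both for $\theta$ and for $-\theta$. For $z\in D$, use the uncontaminated laws.

This defines two laws for $(X,Y)$, one for $\theta$ and one for $-\theta$, which agree on $\{X\notin D\}$. Suppose that fields with these marginals can be coupled so that the observations coincide with probability $1-o(1)$. Since $|T-\theta(x)|+|T+\theta(x)|\ge2|\theta(x)|$ for any $T$, the lemma follows. If $u>1$ or $\pi=0$, independent observations give such a coupling.

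In general, put
$$p=\big\lfloor N^{-1/2}(C_0/\bar\pi)^{1/\nu}\big\rfloor.$$
Take independent Bernoulli variables $\tau_{\mathbf j}$ with parameter $\pi'$ given by $1-(1-\pi')^{p^N}=\pi$. For large $\mathbf n$, we have $\pi'\le2\pi p^{-N}$. Define
$$\iota_{\mathbf i}=\max\{\tau_{\mathbf j}:\ \mathbf j\in\mathbf i+\{0,\dots,p-1\}^N\}.$$
Independently, take two independent i.i.d. fields $Z^0$ and $Z^1$, with the laws of $(X,Y)$ given $X\notin D$ and given $X\in D$ respectively. Put $Z_{\mathbf i}=Z_{\mathbf i}^{\iota_{\mathbf i}}$. This field is strictly stationary and has the required marginal law.

We check (H5). If $\operatorname{dist}(E,E')\ge\sqrt Np$, the two sets of observations are independent. Otherwise, assume $|E|\le|E'|$, and let $U^0$ be the event obtained from $U$ by replacing $Z$ with $Z^0$ on $E$. It is independent of $U'$, so
$$|\mathbb P(U\cap U')-\mathbb P(U)\mathbb P(U')|\le\mathbb P(U\triangle U^0)\le\pi|E|\le C_0|E|\operatorname{dist}(E,E')^{-\nu}.$$

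Use the same $\tau$ and $Z^0$ in the two models. The observations then coincide unless $\iota_{\mathbf i}=1$ for some $\mathbf i\in I_{\mathbf n}$. The probability of that event is at most
$$\pi'\prod_k(n_k+p)\le C\bar\pi(1+\hat{\mathbf n}p^{-N})\le C\big(\bar\pi+\hat{\mathbf n}\bar\pi^{1/\kappa}\big),$$
which tends to zero because $u>\kappa$. ∎

### Proof of Lemma 4

On $\mathbb R\times\mathcal F$, consider the seminorm
$$\mathcal N(t,z)=\inf_{|m|_\Gamma<\infty}\big\{L\|z-m\|+\eta\max(|t|,\ |m|_\Gamma/R)\big\}.$$
We have $\mathcal N(1,x)=\Omega(\eta,R)$. By the Hahn–Banach theorem, there is a linear functional $at+\langle g,z\rangle$ that is dominated by $\mathcal N$ and equals it at $(1,x)$.

The bound $\mathcal N(0,z)\le L\|z\|$ gives $\|g\|\le L$. The bound $\mathcal N(\pm1,m)\le\eta$ for $|m|_\Gamma\le R$ gives
$$|a|+R\|\Gamma^{1/2}g\|\le\eta.$$
Since $\langle g,X\rangle$ is a centred normal variable with standard deviation $\|\Gamma^{1/2}g\|$, the probability bound follows.

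The inequality $\Omega\ge\eta$ is clear, and $\Omega(0,R)=0$. For $\eta>0$, the upper bound follows from (H2) with $A=\max\{1,(\eta R^q)^{-1/(q+1)}\}$. The last assertion follows from (H2) and
$$\inf_{A>0}\{(AR)^{-q}+A\eta\}\ge(\eta/R)^\gamma.\qquad∎$$

### Proof of Lemma 5

Write $\langle x,e_j\rangle=\sqrt{\lambda_j}\,\xi_j$. For almost every $x$, the law of large numbers gives $\sum_{j\le J}\xi_j^2\sim J$. Summing over dyadic blocks then gives $\sum_{j>J}\lambda_j\xi_j^2\le CJ^{1-\alpha}$.

For large $R$, truncating $x$ at $J=\lfloor R^2/2\rfloor$ shows that $d(R)\le CR^{1-\alpha}$. Conversely, if $|m|_\Gamma\le R$ and $J=\lceil8R^2\rceil$, then
$$\|x-m\|\ge\sqrt{\lambda_J}\Big\{\Big(\sum_{j\le J}\xi_j^2\Big)^{1/2}-R\Big\}\ge cR^{1-\alpha}.$$
Monotonicity of $d$ extends both bounds to all $R\ge1$.

For Brownian motion, $\lambda_j=\{\pi(j-1/2)\}^{-2}$. By Lagrange multipliers, $m(R)=\Gamma(\Gamma+\mu)^{-1}x$, where $\mu\to0$ as $R\to\infty$. With $u_j=\pi(j-1/2)\sqrt\mu$,
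$$R^2=\sum_j\frac{\xi_j^2}{(1+u_j^2)^2},\qquad d(R)^2=\mu\sum_j\frac{\xi_j^2u_j^2}{(1+u_j^2)^2}.$$
By summation by parts and $\sum_{j\le J}\xi_j^2\sim J$, each of the two sums is equivalent to $(\pi\sqrt\mu)^{-1}$ times the corresponding integral over $(0,\infty)$. Both integrals equal $\pi/4$. Hence
$$R^2\sim\frac1{4\sqrt\mu},\qquad d(R)^2\sim\frac{\sqrt\mu}4,$$
and so $R\,d(R)\to1/4$. ∎

## References

Abeidallah, M., Belguerna, A., and Laala, Z. (2022). Asymptotic properties of the robust regression estimator by using the local linear method: case of spatial functional data. *Turkish Journal of Computer and Mathematics Education*, 13(3), 830–843.

Barrientos-Marin, J., Ferraty, F., and Vieu, P. (2010). Locally modelled regression and functional data. *Journal of Nonparametric Statistics*, 22, 617–632.

Belarbi, F., Chemikh, S., and Laksaci, A. (2018). Local linear estimate of the nonparametric robust regression in functional data. *Statistics and Probability Letters*, 134, 128–133.

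Berlinet, A., Elamine, A., and Mas, A. (2011). Local linear regression for functional data. *Annals of the Institute of Statistical Mathematics*, 63, 1047–1075.

Bogachev, V. I. (1998). *Gaussian measures*. Providence: American Mathematical Society.

Chagny, G., and Roche, A. (2014). Adaptive and minimax estimation of the cumulative distribution function given a functional covariate. *Electronic Journal of Statistics*, 8, 2352–2404.

Chatterjee, S., and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*, 28, 1099–1135.

Chen, M., Gao, C., and Ren, Z. (2016). A general decision theory for Huber's ε-contamination model. *Electronic Journal of Statistics*, 10, 3752–3774.

Cook, J. R., and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*, 89, 1314–1328.

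Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 238–270.

Du, S. S., Wang, Y., Balakrishnan, S., Ravikumar, P., and Singh, A. (2018). Robust nonparametric regression under Huber's ε-contamination model. arXiv:1805.10406.

Fan, J., Hu, T.-C., and Truong, Y. K. (1994). Robust non-parametric function estimation. *Scandinavian Journal of Statistics*, 21, 433–446.

Hampel, F. R. (1974). The influence curve and its role in robust estimation. *Journal of the American Statistical Association*, 69, 383–393.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35, 73–101.

Ibragimov, I. A., and Linnik, Y. V. (1971). *Independent and stationary sequences of random variables*. Groningen: Wolters-Noordhoff.

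Jirak, M., Kneip, A., Meister, A., and Pahl, M. (2025). Nonparametric local polynomial regression for functional covariates. arXiv:2504.05819.

Kuelbs, J., Li, W. V., and Linde, W. (1994). The Gaussian measure of shifted balls. *Probability Theory and Related Fields*, 98, 143–162.

Laurent, B., and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 1302–1338.

Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electronic Journal of Statistics*, 6, 1745–1778.

Meister, A. (2016). Optimal classification and nonparametric regression for functional data. *Bernoulli*, 22, 1729–1744.

Tran, L. T. (1990). Kernel density estimation on random fields. *Journal of Multivariate Analysis*, 34, 37–53.
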